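# Probability-One Homotopies for Optimal Control over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability-one homotopies solve a discrete-time optimal control problem by following a zero curve from a randomly chosen starting point. We ask how long this curve is when the problem data are fixed and the horizon $N$ grows. We answer the question for a first-order linear system on the line or in the plane, with quadratic cost, bounded controls and one growing obstacle. For the scalar system without memory, the curve almost surely reaches a local solution, but its length and its number of turning points are $\exp(\Theta(\sqrt N))$. For the planar system without memory it has no turning points. For every system with memory, including the single integrator, the probability of convergence decays exponentially in $N$, even when the optimal control is zero.

**Key words.** homotopy methods, optimal control, path planning, average-case complexity, increasing subsequences

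**MSC codes.** 49M99, 60C05, 65H20, 90C31, 93C55

## 1. Introduction

A homotopy method replaces a nonconvex optimal control problem (OCP) by the task of following a curve. Esterhuizen, Flaßkamp, Hoffmann and Worthmann [1] apply Watson's homotopy [2] to path planning, with obstacles that grow from points as a parameter $\lambda$ increases from $0$ to $1$. For almost every starting parameter $a$ they obtain a smooth zero curve $\Gamma_a$. It leads to a Karush–Kuhn–Tucker point under some easily checked assumptions on the OCP and some further assumptions that they regard as technical. Among the latter is a constraint qualification along the homotopy, their (A4).

The curve lies in a space whose dimension is linear in the horizon $N$. The work needed to track it, however, also depends on its length. This raises the following question.

*If the system, the cost and the obstacle are fixed and $a$ is drawn at random, how long is $\Gamma_a$ as $N\to\infty$?*

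We answer it for $x_k=\alpha x_{k-1}+u_k$ in $\mathbb R^n$, $n\in\{1,2\}$, with one round obstacle.

| | $\alpha=0$ | $0<\alpha\le1$ |
|---|---|---|
| $n=1$ | converges, with length $\exp(\Theta(\sqrt N))$ | unbounded with probability $\ge1-e^{-N/C}$ |
| $n=2$ | converges, without turning points | unbounded with probability $\ge1-e^{-N/C}$ |

Our first contribution is the two-sided estimate in the upper left entry. The stages are then uncoupled, and their separate zero curves have polynomial total length. The growth comes entirely from sharing one homotopy parameter: whenever one stage turns back, all the others must retrace their steps.

Our second contribution is the right column. We construct finite blocks of starting parameters that stop the curve at an arbitrarily small value of $\lambda$, whatever the remaining parameters are. A long random sequence contains such a block.

### 1.1. Outline

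Section 2 introduces the problem and eliminates the multipliers. Section 3 treats $\alpha=0$, with main result Proposition 3.5. Section 4 treats $\alpha>0$, with main result Proposition 4.6. Section 5 gives two examples and Section 6 concludes.

### 1.2. Related work on the length and failure of homotopy paths

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [3]. Exponentially long paths are known for specially constructed instances, for example in complementary pivoting [4] and for the lasso [5]. The construction in [5] triples the path repeatedly, as our lower bound does. Attias et al. [6] prove an upper bound $2^{O(d)}$ on the path length for randomly perturbed fixed-point problems in dimension $d$, and record a matching query lower bound for adversarial maps. For complex polynomial systems the average cost of path following is polynomial [7]. We know of no earlier matching superpolynomial bounds in which the data are fixed and only the start is random.

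Synchronising several curves by their height is the mountain climbing problem [8]; see also [9]. Our pairing of turning points is the rainflow pairing of hysteresis theory [10]. The closest combinatorial result is due to Terzi and Mungan [11] and Ferrari, Mungan and Terzi [12]: the stable states of a Preisach model that are reachable by jumps correspond to the increasing subsequences of a permutation. Lemma 3.3 is a weighted analogue for the continuous curve, which includes the unstable branches. A random permutation has $\exp(\Theta(\sqrt N))$ increasing subsequences [13], and we adapt the usual first-moment and diagonal-square arguments from that subject.

Jongen, Jonker and Twilt [14] showed that a loss of constraint qualification can be stable in one-parameter programs. The consequences for path following are studied in [15, 16]. The possibility of stable failure is therefore known. Section 4 shows that failure becomes the typical outcome for a fixed problem with a single obstacle.

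### Notation

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes positive constants that are independent of $N$ and may change from line to line. The *level* of a point is its $\lambda$-coordinate. A *turning point* of a curve is an interior local extremum of the level.

## 2. Preliminaries: The homotopy for a problem with one obstacle

### 2.1. The problem and its zero curve

Fix $n\in\{1,2\}$, $\alpha\in[0,1]$, $q>0$, $R>0$ and $m,x^0\in\mathbb R^n$. If $n=1$ we take $m>0$, without loss of generality. Consider

$$
\mathrm{OCP}^\lambda:\quad
\begin{cases}
\min\ \tfrac12\sum_{k=1}^N\big(|u_k|^2+q|x_k|^2\big),\\
x_k=\alpha x_{k-1}+u_k,\quad x_0=x^0,\\
\lambda R^2-|x_k-m|^2\le0,\quad |u_k|^2-1\le0,\qquad k=1,\dots,N.
\end{cases}
$$

Write it as $\min J(\mathbf u)$ subject to $G(\lambda,\mathbf u)\le0$, and put $\kappa(\sigma,\mu):=\sigma^3+\mu^3-|\sigma-\mu|^3$. For $a=(\mathbf u^0,b^0,c^0)$ and $\lambda\in[0,1)$, the homotopy of [1, 2] is

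$$
\rho_a(\lambda,\mathbf u,\boldsymbol\mu)=
\begin{pmatrix}
\lambda\big[\nabla J^\top+\nabla_{\mathbf u}G^\top\boldsymbol\mu\big]+(1-\lambda)(\mathbf u-\mathbf u^0)\\
\big(\kappa((1-\lambda)b_i^0-G_i,\mu_i)-(1-\lambda)c_i^0\big)_i
\end{pmatrix}.
$$

It has exactly one zero at level $0$. Let $\Gamma_a$ be the component of the zero set that contains it.

**Theorem 2.1** ([3]; see also [1, 2]). *For almost every $a$, zero is a regular value of $\rho_a$, and $\Gamma_a$ is a half-open $C^1$ arc starting at level $0$.*

Let $\ell_N\in(0,\infty]$ be the arc length of $\Gamma_a$ and $T_N$ its number of turning points.

We group $a$ into stages $a_k=(v_k,b_k,c_k,\hat b_k,\hat c_k)$. Here $v_k$ is the initial guess for $u_k$, the pair $(b_k,c_k)$ belongs to the obstacle, and $(\hat b_k,\hat c_k)$ belongs to the control bound. Throughout we assume:

**(B1)** $R<|m|$ and $(1-\alpha)(|m|+R)<1$.

**(B2)** $a_1,a_2,\dots$ are independent and take values in $D:=\{|v|<1\}\times(0,1)^4$. They have a common density that is positive, continuous and bounded on $D$.

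Assumption (B1) says that the origin is outside the obstacle and that each point of the obstacle is a steady state for some $|u|<1$. The second condition is void for $\alpha=1$. Assumption (B2) covers the uniform distribution. Every $a\in D^N$ is an admissible starting parameter in the sense of [1].

Let $\mu_k$ and $\nu_k$ be the multipliers of the obstacle and the control bound. Put $y_k:=x_k-m$, $\beta(b):=b/(b+R^2)$ and

$$
\sigma_k:=(b_k+R^2)(\beta(b_k)-\lambda)+|y_k|^2,\qquad
\hat\sigma_k:=(1-\lambda)\hat b_k+1-|u_k|^2 .
$$

Subtracting $\alpha$ times the $(k+1)$-st stationarity equation from the $k$-th turns $\rho_a=0$ into

$$
p_k=(1+2\lambda\nu_k)u_k-(1-\lambda)v_k,\qquad \kappa(\hat\sigma_k,\nu_k)=(1-\lambda)\hat c_k, \tag{2.1}
$$

$$
f_k:=p_k-\alpha p_{k+1}+\lambda qx_k=2\lambda\mu_ky_k,\qquad \kappa(\sigma_k,\mu_k)=(1-\lambda)c_k, \tag{2.2}
$$

with $p_{N+1}=0$. The relaxed obstacle $\{\sigma_k\le0\}$ first appears at the *birth point* $(\lambda,y_k)=(\beta(b_k),0)$.

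### 2.2. Eliminating the multipliers

**Lemma 2.2.** *The function $\kappa(\sigma,\mu)$ has the sign of $\min\{\sigma,\mu\}$. For $\sigma>0$ and $c\ge0$, the equation $\kappa(\sigma,\mu)=c$ has a unique solution $\mu=M(\sigma,c)$. The function $M$ is $C^2$ and semialgebraic, and $M(\sigma,0)=0$. For $c>0$ we have $M\to\infty$ as $\sigma\downarrow0$, and*

$$
\sigma M^2\le c,\qquad \sigma^2M\le c,\qquad \frac{M}{5\sigma}\le -M_\sigma\le\frac{5M}{\sigma},\qquad 0<cM_c\le2M .
$$

*Proof.* Let $s\le S$ be the two arguments of $\kappa$. Then $\kappa=s(3S^2-3Ss+2s^2)$, which gives the sign. For $s>0$ we obtain

$$
sS^2\le\kappa\le3sS^2,\qquad s\kappa_s=3s\big(s^2+(S-s)^2\big)\ge\kappa/2,\qquad S\kappa_S=3sS(2S-s)\ge\kappa .
$$

The last two quantities sum to $3\kappa$, so $\sigma\kappa_\sigma$ and $\mu\kappa_\mu$ lie in $[\kappa/2,5\kappa/2]$. Also $\kappa_\mu(\sigma,0)=3\sigma^2$. The claims follow by implicit differentiation. ∎

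We write $\mu_\sigma,\mu_c,\nu_\sigma,\nu_c$ for the derivatives of $M$ at the corresponding arguments. The next lemma produces an S-shaped piece of curve before the obstacle is born.

**Lemma 2.3.** *Let $h>0$ and $P$ be real $C^1$ functions near $\lambda_0\in(0,1)$, with $P(\lambda_0)=0>P'(\lambda_0)$. Let $\beta(b)>\lambda_0$ and*

$$
F^0(\lambda,y):=-P(\lambda)-y\,w(\lambda,y^2),
$$

$$
w(\lambda,z):=2\lambda M\big((b+R^2)(\beta(b)-\lambda)+z,\,(1-\lambda)c\big)-h(\lambda).
$$

*Let $c_*$ be the value of $c$ for which $w(\lambda_0,0)=0$; it tends to $0$ as $\beta(b)\downarrow\lambda_0$. Take $\tau>0$ sufficiently small, put $\lambda_\pm:=\lambda_0\pm\tau$, and then take $c>c_*$ sufficiently close to $c_*$. The following holds.*

1. *$F^0(\lambda_0,\cdot)$ has exactly three zeros $-\eta,0,\eta$. They are simple, $F^0_y(\lambda_0,0)<0$, and $\eta\to0$ as $c\downarrow c_*$.*
2. *$F^0(\lambda_-,y)<0$ for $y\le0$, and $F^0(\lambda_+,y)>0$ for $y\ge-\eta$.*
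3. *$F^0(\lambda,-\eta/2)>0$ for $\lambda\in[\lambda_0,\lambda_+]$.*

*Proof.* **Point 1.** We have $w(\lambda_0,0)>0$, $w_z<0$, and $w\to-h$ as $z\to\infty$.

**Point 2.** If $c-c_*\le\tau$, then $w(\lambda_\pm,0)=O(\tau)$. So $w(\lambda_\pm,y^2)>0$ only if $y^2=O(\tau)$, and therefore $|y|\,w(\lambda_\pm,y^2)\le C\tau^{3/2}$ for all $y$. Since $\mp P(\lambda_\pm)\ge\tau/C$, the inequalities hold for $y\le0$ and $y\ge0$ respectively. The range $-\eta\le y\le0$ follows as $\eta\to0$.

**Point 3.** We have $F^0(\lambda_0,-\eta/2)>0$ and $F^0_\lambda(\lambda,-\eta/2)=-P'(\lambda)+O(\eta)>0$. ∎

We also use the following standard facts of semialgebraic geometry [17, 18].

- **(S1)** The fibres of a semialgebraic family have boundedly many components, and these depend semialgebraically on the parameter. A semialgebraic function is $C^1$ outside a nowhere dense semialgebraic set.
- **(S2)** A bounded semialgebraic half-open arc has a limit. In a semialgebraic family, an arc contained in a ball of radius $s$ has length at most $Cs$.
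- **(S3)** A semialgebraic function on a bounded open set is bounded in modulus by $C\operatorname{dist}(\cdot,Y)^{-C}$, for some compact nowhere dense semialgebraic set $Y$. The $\varepsilon$-neighbourhood of $Y$ has volume $O(\varepsilon)$.

## 3. Long horizons: Systems without memory

In this section $\alpha=0$. Then $x_k=u_k$, and the stages interact only through $\lambda$. Each satisfies

$$
F(\lambda,x):=(1+\lambda q+2\lambda\nu)x-(1-\lambda)v-2\lambda\mu y=0,\qquad \sigma,\hat\sigma>0, \tag{3.1}
$$

with the multipliers given by Lemma 2.2. We call the zero curve for $N=1$ the *stage curve*.

### 3.1. A single stage

For $n=1$, differentiation gives

$$
F_x=1+\lambda q+2\lambda\nu+4\lambda x^2|\nu_\sigma|+4\lambda y^2|\mu_\sigma|-2\lambda\mu, \tag{3.2}
$$

$$
F_\lambda=B+2\lambda(b+R^2)y\mu_\sigma,\qquad F_b=-(1-\lambda)\frac{F_\lambda-B}{b+R^2},\qquad F_v=-(1-\lambda), \tag{3.3}
$$

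where

$$
B:=(q+2\nu)x+v-2\lambda x(\hat b\nu_\sigma+\hat c\nu_c)-2\mu y+2\lambda cy\mu_c .
$$

Since $F_x=1$ at the start, the stage curve moves in the $(\lambda,x)$-plane in the direction $(F_x,-F_\lambda)$.

**Lemma 3.1.** *For almost every $a\in D$, the stage curve is bounded and converges to a point at level $1$. If $n=1$, the limit of $x$ is one of the two local solutions $0$ and $m+R$. If $n=2$, the limit is $0$ and the level is strictly increasing.*

*Proof.* By (S2), $(\lambda,x)$ has a limit $(\lambda^*,x^*)$. At most one of $\sigma,\hat\sigma$ vanishes there, because $\sigma=0$ implies $|x|<1$ by (B1), while $\hat\sigma=0$ implies $|x|\ge1$. If $\hat\sigma\to0$, then $\mu$ is bounded. In that case (3.1) is impossible: either $0<\lambda^*<1$ and $\lambda\nu\to\infty$, or $\lambda^*\in\{0,1\}$ and $\lambda\mu\to0$, while $|v|<1$. Hence $\hat\sigma$ stays away from zero and $\nu$ is bounded.

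Suppose $\lambda^*<1$. Then $\sigma\to0$, since otherwise the curve could be continued. Thus $\lambda^*\ge\beta(b)$ and $\mu\to\infty$. By (3.1), $y\to0$, so the limit is the birth point. We exclude this in each dimension.

Let $n=1$. For all but one value of $v$, (3.1) shows that $\mu y$ has a finite nonzero limit. Then $B$ is bounded and $|y\mu_\sigma|\ge|\mu y|/(5\sigma)\to\infty$. By (3.3), $-F_\lambda$ eventually has the sign of $y$. So $|y|$ increases along the curve, contradicting $y\to0$.

Let $n=2$, and let $v$ be linearly independent of $m$. With $\omega:=1+\lambda q+2\lambda(\nu-\mu)$, equation (3.1) reads $\omega x=(1-\lambda)v-2\lambda\mu m$. So $\omega$ never vanishes, and it stays positive along the curve. This bounds $\mu$. Moreover,

$$
\nabla_xF=\omega I+4\lambda|\nu_\sigma|xx^\top+4\lambda|\mu_\sigma|yy^\top
$$

is positive definite, so the level increases strictly.

Thus $\lambda^*=1$ and $\nu\to0$. Either $\mu\to0$ and $x^*=0$, or $|y^*|=R$ and $\mu\to\mu^*>0$ with $(1+q)x^*=2\mu^*y^*$. For $n=1$ the second case gives $x^*=m+R$. For $n=2$ it gives $\omega^*x^*=-2\mu^*m$ with $\omega^*\ge0$, which contradicts $|y^*|=R<|m|$. ∎

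For $n=2$ it follows that $\Gamma_a$ almost surely converges to the global solution with $T_N=0$. For the rest of the section $n=1$. A *critical point* is a solution of $F=F_x=0$, and its *sign* is the sign of $F_\lambda$.

**Lemma 3.2.** *Up to a null set, $D$ is a finite union of open semialgebraic sets with the following property. On each of them there are finitely many critical points, which are $C^1$ functions of $a$ and have constant nonzero sign. Moreover, there are $C_0,\delta_0>0$ such that the level of a critical point of sign $\pm$ has derivative at least $\delta_0$ in the direction $\partial_b\pm C_0\partial_v$.*

*Proof.* The function $F_x$ does not involve $v$. It cannot vanish on an open set. Otherwise $M-2x^2M_\sigma$ would be constant on a common open set for two values of $x^2$, and then so would $M$. As $F=0$ determines $v$, the set of critical triples $(\lambda,x,a)$ has dimension at most $5=\dim D$. Almost every fibre is therefore finite. Sard's theorem and (S1) give the first claim.

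At a critical point, (3.2) and Lemma 2.2 give $\mu\ge\frac12$ and $y^2\le5\sigma/2$. Hence

$$
\mu^2y^2\le\tfrac52,\qquad \sigma\le4(1-\lambda),\qquad \lambda R^2=(1-\lambda)b+y^2-\sigma\le7(1-\lambda).
$$

So $1-\lambda$ is bounded away from zero.

Next, $\nu$ and $\nu_\sigma$ are uniformly bounded. If $|x|\le(1+m)/2$, this holds because $\hat\sigma$ is bounded away from zero. Otherwise $|x|\ge\frac12$ and $|y|\ge(1-m)/2$, so $\mu$ is bounded, and (3.2) gives $\nu+2x^2|\nu_\sigma|\le\mu$.

Lemma 2.2 now shows that $|B|\le C_1$ at all critical points, uniformly in $a$. Put $C_0:=C_1/R^2$. Differentiating $F=0$ and using $F_x=0$ and (3.3), the derivative in question is

$$
-\frac{F_b\pm C_0F_v}{F_\lambda}
=(1-\lambda)\left(\frac1{b+R^2}+\frac{\pm C_0-B/(b+R^2)}{F_\lambda}\right)\ge\frac{1-\lambda}{1+R^2}.\qquad∎
$$

### 3.2. From stage curves to the zero curve

A *profile* is a continuous, piecewise strictly monotone map $H:[0,1]\to[0,1]$ with $H^{-1}(0)=\{0\}$ and $H^{-1}(1)=\{1\}$. By Lemmas 3.1 and 3.2, the level along a stage curve is almost surely a profile. A *joint ascent* of profiles $H_1,\dots,H_N$ is a path $(\varphi_1,\dots,\varphi_N)$ from $(0,\dots,0)$ to $(1,\dots,1)$ along which all $H_k\circ\varphi_k$ agree.

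The *loops* of a profile are defined as follows. Choose two consecutive turning points whose levels are closest, and record the interval $I$ between these levels. Both neighbouring monotone pieces cover $I$, so the profile crosses $I$ three times in succession. Replace the three crossings by one, and repeat until the profile is monotone. The recorded intervals have nondecreasing lengths.

A *chain* is a possibly empty set of loops of $H_1,\dots,H_N$ that is totally ordered by inclusion. Loops recorded at different steps count as different. Put

$$
Z:=\sum_{\text{chains }\mathcal C}2^{|\mathcal C|}.
$$

**Lemma 3.3.** *There is a joint ascent whose level has at most $Z-1$ turning points. If each profile has at most one loop and all endpoints of loops are distinct, this ascent is locally injective and has exactly $Z-1$ turning points.*

*Proof.* List the loops as $I_1,I_2,\dots$ by nonincreasing length, reversing the order of removal within each profile. Start with the monotone joint ascent of the fully reduced profiles, and reinsert the loops in this order. We maintain the property that, before step $j$, every monotone piece of the joint level has height at least $|I_j|$.

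Suppose $I_j$ belongs to profile $k$. Its insertion replaces one segment with range $I_j$ by three. By the maintained property, every complete run of $\varphi_k$ through the old segment is monotone. Replace each such run by a run through the three new segments, during which the other coordinates move forwards, backwards and forwards again. If $\varphi_k$ enters and leaves the old segment at the same end, let it use the new segment adjacent to that end. The result is a joint ascent, and its new monotone pieces cover $I_j$. So the property is preserved.

Let $w_j$ be the number of replaced runs. Step $j$ adds $2w_j$ turning points. Call a movement from one side of an interval to the other a *passage*. Step $j$ adds $2w_j$ passages over each interval contained in $I_j$, and none over any other interval. Each replaced run is a passage over $I_j$, so

$$
w_j\le1+2\sum_{i<j,\ I_i\supseteq I_j}w_i. \tag{3.4}
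$$

The contribution $Z_j$ to $Z$ of the chains with largest index $j$ satisfies

$$
Z_j=2\Big(1+\sum_{i<j,\ I_i\supseteq I_j}Z_i\Big).
$$

Hence $2w_j\le Z_j$ by induction, and summation gives the bound.

In the special case, profile $k$ is monotone before step $j$. Every passage over $I_j$ is then a complete run, so (3.4) is an equality. At each turning point of the ascent, one coordinate passes through its own turning point without reversing. This gives local injectivity. ∎

The next lemma supplies the nested intervals needed for a lower bound.

**Lemma 3.4.** *There are a nonempty open set $U\subset D$ and a $C^1$ submersion $(l,r):U\to(0,1)^2$, with $l<r$, such that the following holds for $a\in U$. The stage curve has a turning point at level $r$ and a later one at level $l$. All its points below level $l$ precede the first, and all its points above level $r$ follow the second.*

*Proof.* Take $\lambda_0$ small and put $v:=(1+\lambda_0q)m/(1-\lambda_0)\in(m,1)$. Apply Lemma 2.3 with $h=1+\lambda q$ and $P=(1-\lambda)v-hm$. We may arrange that $b,c<1$, $\lambda_+<\beta(b)$ and $m+\eta<1$. Let $a\in D$ be close to $(v,b,c,\frac12,0)$ and outside the exceptional sets of Lemmas 3.1 and 3.2.

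We have $F=F^0+2\lambda\nu x$. The last term is $C^1$-small on $|x|\le1$, and it has the sign of $x$ everywhere. Consequently:

- there is exactly one zero with $y=0$, at a level $\lambda_0(a)$ close to $\lambda_0$, because $F(\cdot,m)$ is strictly increasing;
- there are exactly three zeros at that level, all simple, and $F_x<0$ at the one with $y=0$;
- every zero at level $\lambda_+$ has $y<0$.

The stage curve starts with $y>0$ and reaches level $\lambda_+$. It therefore passes through $(\lambda_0(a),m)$, with decreasing level. We have $y>0$ before this point and $y<0$ after it. The curve thus crosses level $\lambda_0(a)$ exactly three times. Let $r$ be its largest level between the first two crossings, and $l$ its smallest level between the last two. These have the stated ordering property.

By (S1), $l$, $r$ and the corresponding turning points are $C^1$ on some open set $U$. The gradient of either level with respect to $(v,c)$ is

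$$
\frac{1-\lambda}{F_\lambda}\,\big(1,\ 2\lambda y\mu_c\big),
$$

evaluated at the turning point. Since $y$ has opposite signs at the two turning points, the gradients are linearly independent. ∎

### 3.3. The length of the zero curve

**Proposition 3.5.** *Let $n=1$ and $\alpha=0$, and assume (B1) and (B2). Almost surely, $\Gamma_a$ converges to a local solution of $\mathrm{OCP}^1$ for every $N$. There is a constant $C$ such that, almost surely, for all sufficiently large $N$,*

$$
e^{\sqrt N/C}\le T_N\le e^{C\sqrt N},\qquad e^{\sqrt N/C}\le \ell_N\le e^{C\sqrt N}.
$$

*The same bounds hold for $\mathbb E\,T_N$. For every $N$, we have $T_N\ge3^N-1$ with positive probability.*

*Proof.* **Convergence.** A joint ascent of the stage curves is a path in the zero set from the starting point to level $1$. Since $\Gamma_a$ is a half-open arc, this path covers it. Lemma 3.1 gives convergence, and Lemma 3.3 gives $T_N\le Z-1$.

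**Lower bound.** Suppose $a_k\in U$, and let $I$ be an interval containing $I_k:=[l(a_k),r(a_k)]$ in its interior. During each passage of $\Gamma_a$ over $I$, stage $k$ must run through both turning points of Lemma 3.4. This forces three passages over $I_k$. Starting from $I=[0,1]$, we see that $j$ strictly nested intervals force $3^j$ passages over the innermost one. In that case $T_N\ge3^j-1$.

By Lemma 3.4 and (B2), the law of $(l,r)$ on the event $a\in U$ dominates a positive multiple of Lebesgue measure on some square $[l_0-\varepsilon,l_0]\times[r_0,r_0+\varepsilon]$ with $l_0<r_0$. Place $K$ disjoint open squares of side $\varepsilon/K$ along its antidiagonal. Points in different squares give strictly nested intervals. The choice $K=N$ proves the last assertion.

Now take $K=\lfloor\sqrt N/C\rfloor$, with $C$ so large that each small square has probability at least $4/N$. The probability that at least half of them are empty is at most

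$$
2^K(1-2K/N)^N\le e^{-K}.
$$

Outside this event, $T_N\ge3^{K/2}-1$ and $\ell_N\ge(r_0-l_0)3^{K/2}$. The Borel–Cantelli lemma gives the lower bounds.

**The two turning points of a loop have the same sign.** We break ties in the definition of loops according to an arbitrarily small displacement of the turning levels that keeps the planar stage curve simple. We may therefore assume here that these levels are distinct.

At every step of the removal procedure, the original profile stays strictly between the levels of consecutive surviving turning points. So a loop $[l,r]$ gives three consecutive arcs of the stage curve that cross the strip $l\le\lambda\le r$, joined at its two turning points. These arcs have disjoint interiors, so they are linearly ordered in the $x$-direction. Two arcs with a common endpoint are adjacent in this order, since an arc between them would contain that endpoint. Hence the second arc is the middle one. Thus $x$ moves in the same direction at both turning points, and this direction is the sign of $-F_\lambda$.

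**Upper bound for $T_N$.** Regard loops as points $(l,r)$ and divide $[0,1]^2$ into $K^2$ equal squares. A *staircase* is a union of $2K-1$ squares leading from the corner $(1,0)$ to the corner $(0,1)$, where each step decreases $l$ or increases $r$. There are at most $4^K$ staircases, and each chain lies in one. No point of a staircase exceeds another by more than $1/K$ in both coordinates.

Fix a staircase, one of the open sets in Lemma 3.2, and two critical points of the same sign $\pm$. A line in the direction $\partial_b\pm C_0\partial_v$ meets the open set in boundedly many intervals. On each interval, both levels increase with speed at least $\delta_0$. So the pair of levels lies in the staircase only for a set of line parameters of measure at most $1/(\delta_0K)$. By Fubini's theorem and (B2), a given stage has a loop in the staircase with probability at most $C/K$.

By independence, the probability that $K$ given stages each contribute to a common chain is at most $4^K(C/K)^K$. Each stage has at most $C$ loops, so the chains using exactly these stages contribute at most $3^{CK}$ to $Z$. Therefore

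$$
\mathbb E Z\le1+\sum_{K=1}^N\binom NK\Big(\frac CK\Big)^K\le\sum_{K\ge0}\frac{(CN)^K}{(K!)^2}\le e^{2\sqrt{CN}}.
$$

Markov's inequality and the Borel–Cantelli lemma give the upper bound for $T_N$.

**Upper bound for $\ell_N$.** Let $\ell(a_k)$ be the length of the $k$-th stage curve, including its multipliers. On a monotone piece of $\Gamma_a$, each stage moves monotonically along its own curve. Hence

$$
\ell_N\le(T_N+1)\sum_{k\le N}\ell(a_k).
$$

The supremum of the multipliers on a stage curve is a semialgebraic function of $a_k$. By (S2) and (S3), $\ell(a_k)\le C\operatorname{dist}(a_k,Y)^{-C}$. Almost surely $\operatorname{dist}(a_k,Y)\ge k^{-2}$ for all large $k$, so the sum grows at most polynomially. ∎

## 4. Long horizons: Systems with memory

In this section $0<\alpha\le1$. We first show that a finite block of parameters can stop the curve independently of all other stages. We then construct such blocks.

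### 4.1. From finite horizons to patterns

**Lemma 4.1.** *There is $\lambda_1\in(0,1)$ with the following property. For each $\lambda_-\in(0,\lambda_1)$ there are $C$ and $k_0$, independent of $N$ and $a\in D^N$, such that every zero with level in $[\lambda_-,\lambda_1]$ satisfies $|x_k|\le C$ for all $k$ and $|p_k|\le C$ for $k\ge k_0$.*

*Proof.* Choose $\zeta>0$ with $(1-\alpha)(|m|+\zeta)+3\zeta<1$, and put $\lambda_1:=\min\{\frac12,\zeta^2/(2R^2)\}$. Call stage $k$ *far* if $|y_k|>\zeta$, and *near* otherwise. At a far stage $\sigma_k\ge|y_k|^2/2$, so $|f_k|\le8/\zeta^3$ by Lemma 2.2.

Since $|u_k|^2<2$, the states are bounded if $\alpha<1$. Let $\alpha=1$, and suppose $|x_k|$ is maximal at a far stage $k\ge1$. Then $x_k^\top u_k\ge0$, and $x_k^\top u_{k+1}\le0$ if $k<N$. By (2.1), $x_k^\top(p_{k+1}-p_k)\le2|x_k|$. Now (2.2) gives $\lambda q|x_k|\le2+8/\zeta^3$. So the states are bounded by some $C_2$ in all cases. Fix $k_0>2C_2/(3\zeta)$.

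Suppose that $|p_k|\to\infty$ and $p_k/|p_k|\to e$ along some sequence of horizons, parameters, zeros and indices $k\ge k_0$. Then $\nu_k\to\infty$ and $\hat\sigma_k\to0$, so $e^\top u_k\ge1-o(1)$. If stage $k$ is near, then eventually

$$
\alpha\,e^\top(x_{k-1}-x_k)=(1-\alpha)e^\top x_k-e^\top u_k\le-3\zeta .
$$

Stage $k-1$ is therefore far, and $p_{k-1}=\alpha p_k+O(1)$. We can repeat the argument backwards $k_0$ times, with $e^\top x$ decreasing by at least $3\zeta$ each time. This contradicts the choice of $k_0$. Hence $p_k$ is bounded at near stages $k\ge k_0$.

At far stages $p_k=\alpha p_{k+1}+O(1)$. For $\alpha<1$, backward induction finishes the proof. For $\alpha=1$, if $|p_k|\to\infty$, then stage $k$ is far, $k<N$, and $p_{k+1}$ diverges in the same direction. Repeating this forwards produces arbitrarily many consecutive steps with $e^\top u\ge1-o(1)$, which contradicts the state bound. ∎

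A *pattern* is a sequence $(\bar a_k)_{k\in\mathbb Z}$ in the closure of $D$. A *limit zero* of a pattern consists of a level $\lambda$ and bounded sequences $(x_k,p_k)_{k\in\mathbb Z}$ that satisfy the following for all $k$, with $u_k,y_k,\sigma_k,\hat\sigma_k,f_k$ defined as in Section 2.

- **(L1)** Equations (2.1) hold for some $\nu_k\ge0$, and $\hat\sigma_k\ge0$.
- **(L2)** We have $\sigma_k\ge0$. If $\sigma_k>0$, then $f_k=2\lambda M(\sigma_k,(1-\lambda)c_k)y_k$. If $y_k\ne0$, then $f_k$ is a nonnegative multiple of $y_k$.

Note that $f_k$ is unrestricted at a birth point. We give limit zeros the product topology. A pattern is a *trap* on $[\lambda_-,\lambda_+]\subset(0,\lambda_1)$ if no connected set of its limit zeros, with levels in this interval, meets both end levels.

**Lemma 4.2.** *For each trap there is $L\in\mathbb N$ with the following property. If $2L+1$ consecutive stages of $a\in D^N$ are each within $1/L$ of $\bar a_{-L},\dots,\bar a_L$ respectively, then $\lambda<\lambda_+$ on $\Gamma_a$.*

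*Proof.* Otherwise, for each $L$ there is such an $a$ for which $\Gamma_a$ contains a path from level $\lambda_-$ to level $\lambda_+$ that stays between these levels. Shift the block's centre to index $0$. Keep $(x_k,p_k)$ for $|k|\le L-k_0$ and replace all other entries by zero.

By Lemma 4.1, these paths lie in one compact metrisable product space. A subsequence converges in the Hausdorff metric to a connected set that meets both end levels. The multipliers $\nu_k$ are bounded by (2.1), because a large $\nu_k$ implies $|u_k|\ge\frac12$. Passing to the limit in (2.1) and (2.2) gives (L1) and (L2). This contradicts the definition of a trap. ∎

**Lemma 4.3.** *Let $(x,p)$ and $(\tilde x,\tilde p)$ be bounded and satisfy (L1) for the same pattern and the same $\lambda>0$. Suppose that $|\tilde u_k|<1$ for every $k$, and that for every $k$ either $f_k=\tilde f_k$ or $x_k=\tilde x_k$. Then $(x,p)=(\tilde x,\tilde p)$.*

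*Proof.* Put $z:=x-\tilde x$ and $\pi:=p-\tilde p$. By (2.1),

$$
\pi_k^\top(u_k-\tilde u_k)=\big(1+\lambda(\nu_k+\tilde\nu_k)\big)|u_k-\tilde u_k|^2+\lambda(\nu_k-\tilde\nu_k)\big(|u_k|^2-|\tilde u_k|^2\big)\ge0,
$$

because the multiplier does not increase with the slack $\hat\sigma_k$. The bounded sequence $W_k:=\alpha\pi_{k+1}^\top z_k$ satisfies

$$
W_k-W_{k-1}=\pi_k^\top(u_k-\tilde u_k)+\lambda q|z_k|^2\ge\lambda q|z_k|^2 .
$$

So $z$ is square summable, and $W_k\to0$ as $k\to\pm\infty$. Summing gives $z=0$. Since all $\hat\sigma_k>0$, the multipliers agree as well, and $\pi=0$. ∎

### 4.2. Construction of traps

Both traps are modifications of the following *plain pattern*. Let $\bar x$ be a finitely supported trajectory whose controls satisfy $\sup_k|\bar u_k|<1$. For small $\lambda_0>0$, put

$$
b_k=\hat b_k=1,\qquad c_k=\hat c_k=0,\qquad (1-\lambda_0)v_k=\bar u_k+\lambda_0q\sum_{i\ge k}\alpha^{i-k}\bar x_i .
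$$

Then $\sup_k|v_k|<1$. At levels below $\beta(1)$, condition (L2) says that $f_k=0$. Condition (L1) gives $\nu_k=0$ whenever $|u_k|\le1$.

Define

$$
(\mathcal L_\lambda x)_k:=(1+\alpha^2+\lambda q)x_k-\alpha x_{k-1}-\alpha x_{k+1}.
$$

On bounded sequences, $\mathcal L_\lambda^{-1}$ is convolution with $\theta^{|k|}/h$, where $\theta=\theta(\lambda)\in(0,1)$ and $h=h(\lambda)$ are given by

$$
\alpha(\theta+\theta^{-1})=1+\alpha^2+\lambda q,\qquad h=\alpha(\theta^{-1}-\theta).
$$

When all $\nu_k$ vanish, the states and the $f_k$ are related by

$$
x=X(\lambda)+\mathcal L_\lambda^{-1}f,\qquad X(\lambda):=\frac{1-\lambda}{1-\lambda_0}\mathcal L_\lambda^{-1}\mathcal L_{\lambda_0}\bar x. \tag{4.1}
$$

In particular $X(\lambda_0)=\bar x$, and

$$
X_0'(\lambda_0)=-\frac{\bar x_0}{1-\lambda_0}-\frac qh\sum_k\theta^{|k|}\bar x_k. \tag{4.2}
$$

Finally, let $\psi_k:=\max\{0,1-|k|/k_1\}$, with $k_1$ so large that $(1-\alpha)|m|+|m|/k_1<1$. The trajectory $\psi_km$ visits the centre of the obstacle using controls of norm less than $1$.

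**Lemma 4.4.** *If $n=2$, there are traps with arbitrarily small $\lambda_+$.*

*Proof.* **The pattern.** Let $m^\perp$ be $m$ rotated by a right angle. Obtain $\bar x$ from $\psi m$ by adding $\pm s\,m^\perp$ at the indices $\pm1$, with $s>0$ small. Then

$$
\bar u_0=(1-\alpha\psi_{-1})m+\alpha s\,m^\perp
$$

is neither parallel nor orthogonal to $m$. By (4.2), $X_0'(\lambda_0)$ is a negative multiple of $m$.

Put $\lambda_\pm:=\lambda_0\pm\tau$ and change stage $0$ of the plain pattern as follows. Choose $b_0$ with $\beta(b_0)=\lambda_0-\tau/2$, and set $\hat c_0:=\varepsilon>0$. Add $2\lambda_0\bar\nu_0\bar u_0/(1-\lambda_0)$ to $v_0$, where $\bar\nu_0=O(\varepsilon)$ is the multiplier belonging to $\bar u_0$ at level $\lambda_0$. Then $\bar x$ still has $f=0$ at that level. We choose first $\tau$ and then $\varepsilon$ small.

**Reduction to stage $0$.** Prescribe $x_0=m+y$ and impose $f_k=0$ and $\nu_k=0$ for $k\ne0$. Solving the linear equations on the two half-lines gives

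$$
x_0=u_0+\frac{\alpha^2}{1+\lambda q-\alpha\theta}\,p_0+\xi_1(\lambda),\qquad
f_0=p_0+(\lambda q+\alpha^2-\alpha\theta)x_0+\xi_2(\lambda),
$$

with smooth $\xi_1,\xi_2$. By (2.1),

$$
\frac{\partial p_0}{\partial u_0}=(1+2\lambda\nu_0)I+4\lambda|\nu_\sigma|u_0u_0^\top .
$$

The implicit function theorem gives $f_0=\Phi(\lambda,y)$ on a convex neighbourhood $V$ of $(\lambda_0,0)$ that is independent of the small parameters $\tau$ and $\varepsilon$. We take $V$ so small that all $|u_k|<1$ and $u_0$ stays close to $\bar u_0$. We have $\Phi(\lambda_0,0)=0$, and $\Phi\to h(\lambda)(m+y-X_0(\lambda))$ in $C^1$ as $\varepsilon\to0$. The displayed formulas also show that

$$
\nabla_y\Phi=\tilde hI+\chi\,u_0u_0^\top,
$$

with scalar functions $\tilde h$ and $\chi>0$ that satisfy $\tilde h\to h$ and $\chi\to0$ uniformly as $\varepsilon\to0$.

Every limit zero with level in $[\lambda_-,\lambda_+]$ has $(\lambda,y_0)\in V$ and $f_0=\Phi(\lambda,y_0)$. Indeed, if $\sigma_0=0$, then $|y_0|^2=O(\tau)$, and Lemma 4.3 applies to the solution just constructed with the same $x_0$. If $\sigma_0>0$, then $f=0$, and Lemma 4.3 applies to the solution given by the zero of $\Phi(\lambda,\cdot)$ near $X_0(\lambda)-m$.

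Write $\Phi(\lambda,0)=-(\lambda-\lambda_0)d(\lambda)$. The vector $d$ is continuous and close to a fixed nonzero multiple of $m$. Put $A:=\int_0^1\nabla_y\Phi(\lambda,\vartheta y_0)\,d\vartheta$, a symmetric positive definite matrix. Then

$$
\det(d,Ad)=\int_0^1\chi\,(u_0^\top d)\det(d,u_0)\,d\vartheta\ne0, \tag{4.3}
$$

because the integrand has a fixed sign. By (L2), every limit zero other than the birth point satisfies

$$
(A-tI)y_0=(\lambda-\lambda_0)d\quad\text{for some }t\ge0. \tag{4.4}
$$

**Separation.** Consider the continuous function $\Omega:=\det(d,y_0)/\det(d,Ad)$. It vanishes only at the birth point. To see this, note that $y_0=0$ in (4.4) would give $\lambda=\lambda_0$ and $\sigma_0<0$. If $y_0\ne0$ were parallel to $d$, then so would $Ad$ be, contrary to (4.3).

The adjugate of a $2\times2$ matrix $Q$ is $(\operatorname{tr}Q)I-Q$. Multiplying (4.4) by the adjugate of $A-tI$ and taking the determinant with $d$ yields

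$$
\Omega\,\det(A-tI)=\lambda_0-\lambda .
$$

We read off the sign of $\Omega$ in three places.

- At level $\lambda_-$ we have $t=0$, so $\Omega>0$.
- Close to the birth point, $y_0$ is small and $(\lambda-\lambda_0)d$ is not. So $t$ is large, $\det(A-tI)>0$, and $\Omega>0$.
- At level $\lambda_+$ we have $\Omega<0$. Otherwise $t$ would lie between the eigenvalues of $A$. Then $\|A-tI\|\to0$ as $\varepsilon\to0$, whereas $|(A-tI)y_0|=\tau|d|$.

Thus $\{\Omega<0\}$ is open and closed among the limit zeros. It contains all those at level $\lambda_+$ and none at level $\lambda_-$. ∎

On the line we use two stages. One turns the curve back. As it does so, it pulls a distant stage against an obstacle that is shrinking to its birth point.

**Lemma 4.5.** *If $n=1$, there are traps with arbitrarily small $\lambda_+$.*

*Proof.* **The pattern.** Start with the plain pattern for $\psi m$, and put $P:=h\,(X_0-m)$. By (4.2), Lemma 2.3 applies. Give stage $0$ the resulting parameters $b_0,c_0$. We may take $c_0$, $\tau$ and $\eta$ as small as we wish, with $\lambda_+<\beta(b_0)$.

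For large $j$, replace the reference trajectory by

$$
\bar x_k:=\psi_km+\psi_{k-j}\big(m-\tfrac12\theta(\lambda_0)^j\eta\big),
$$

and choose $b_j$ with $\beta(b_j)=\lambda_0$. The smallness required of $\lambda_0$ does not depend on $j$. The new function $P$ still vanishes at $\lambda_0$, and it converges to the old one in $C^1$ as $j\to\infty$. So Point 1 of Lemma 2.3 is unchanged, Points 2 and 3 hold with a margin independent of $j$, and $P>0$ on $[\lambda_-,\lambda_0)$.

**Reduction to stages $0$ and $j$.** Consider a limit zero with level in $[\lambda_-,\lambda_+]$. Since $\sigma_0>y_0^2$, Lemma 2.2 gives $|f_0|\le2\sqrt{c_0}$. At stage $j$, either $f_j=0$ or $|y_j|=O(\sqrt\tau)$.

Compare it with the sequence (4.1) that has the same $f_0$, has $f_k=0$ for $k\ne0,j$, and has $f_j=0$ or the same $x_j$, respectively. That sequence is within $O(\sqrt{c_0}+\sqrt\tau+\eta)$ of $\bar x$, uniformly in $j$. Its controls therefore have norm less than $1$, and by Lemma 4.3 the two coincide. Hence $f_j$ is bounded uniformly in $j$, and

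$$
F^0(\lambda,y_0)=\theta^jf_j,\qquad y_j=X_j(\lambda)-m+\frac{\theta^jf_0+f_j}{h}. \tag{4.5}
$$

For large $j$, Points 2 and 3 show that no limit zero has $\lambda\ge\lambda_0$ and $y_0=-\eta/2$, and that none has $\lambda=\lambda_+$ and $y_0\ge-\eta$.

**Separation.** Define the sets of limit zeros

$$
S_1:=\{\lambda\le\lambda_0,\ y_0>0,\ f_j=0\},\qquad
S_2:=\{\lambda\ge\lambda_0,\ y_0>-\eta/2,\ y_j\ge0,\ f_j\ge0\}.
$$

Below level $\lambda_0$ we always have $f_j=0$. By Point 2, $S:=S_1\cup S_2$ contains all limit zeros at level $\lambda_-$. It contains none at level $\lambda_+$. It remains to show that $S$ is closed and open.

The set $S_2$ is closed because $y_0=-\eta/2$ has been excluded. On $S_1$ we have $y_0w=-P\le0$, so $w\le0$. A limit point with $y_0=0$ would have $\lambda=\lambda_0$, where $w(\lambda_0,0)>0$. So $S_1$ is closed too.

For openness, consider a point of $S$.

- If $\lambda<\lambda_0$, all nearby limit zeros lie in $S_1$.
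- If $f_j>0$, nearby limit zeros also have $f_j>0$. This forces $\lambda\ge\lambda_0$ and $y_j\ge0$, so they lie in $S_2$.
- If $\lambda>\lambda_0$, then $y_j>0$, and nearby limit zeros lie in $S_2$ by (L2).
- If $\lambda=\lambda_0$ and $f_j=0$, then (4.5) gives $y_0\in\{-\eta,0,\eta\}$ and $y_j=\theta^j(y_0-\eta/2)$. Membership of $S$ forces $y_0=\eta$, so $y_j>0$ and $\sigma_j>0$. Nearby limit zeros have $y_0>0$, $y_j>0$ and $f_j=0$, so they lie in $S$. ∎

### 4.3. The probability of convergence

**Proposition 4.6.** *Let $n\in\{1,2\}$ and $0<\alpha\le1$, and assume (B1) and (B2). For every $\delta\in(0,1)$ there is a constant $C$ such that*

$$
\mathbb P\big(\Gamma_a\text{ reaches level }\delta\big)\le e^{-N/C}\qquad\text{for all }N\ge C .
$$

*Almost surely, $\sup_{\Gamma_a}\lambda\to0$ as $N\to\infty$, and for all sufficiently large $N$ the multipliers are unbounded on $\Gamma_a$ and $\ell_N=\infty$.*

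*Proof.* Choose a trap with $\lambda_+<\delta$ by Lemma 4.4 or 4.5, and let $L$ be given by Lemma 4.2. By (B2), a given block of $2L+1$ stages satisfies the condition of that lemma with some probability $\pi_0>0$. Disjoint blocks are independent. So the curve reaches level $\delta$ with probability at most

$$
(1-\pi_0)^{\lfloor N/(2L+1)\rfloor}.
$$

The Borel–Cantelli lemma, applied along a sequence $\delta\downarrow0$, gives $\sup_{\Gamma_a}\lambda\to0$.

If $\Gamma_a$ stays below level $\delta$, it is a closed set. By Theorem 2.1 it is not compact, so it is unbounded. Since the controls are bounded, the multipliers are not. ∎

### Comments on the main results, Propositions 3.5 and 4.6

The oscillations in the lower bound of Proposition 3.5 have amplitude at least $r_0-l_0$, independently of $N$. Any method that follows the curve with steps of bounded arc length therefore needs at least $e^{\sqrt N/C}$ steps.

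Proposition 4.6 is consistent with the convergence theorem of [1], because it shows that assumption (A4) fails. Both traps use a birth point, where an active constraint has zero gradient. Neither overlapping obstacles nor a closing passage is needed.

The results are asymptotic. We have not estimated the constants, and the probability $\pi_0$ supplied by the proof may be very small. The proofs use $q>0$, whereas the linear example of [1] penalises only the final state. They also use that the random entries of $b^0$ and $c^0$ can be close to zero.

## 5. Examples

### 5.1. Loops in random order

Consider $N$ profiles with one loop each. Let the left endpoints be uniform on $(0,\frac12)$ and the right endpoints uniform on $(\frac12,1)$, all independent. Then $K$ given loops form a chain with probability $1/K!$. By Lemma 3.3, the expected number of turning points is exactly

$$
\sum_{K=1}^N\binom NK\frac{2^K}{K!}=\exp\big((2\sqrt2+o(1))\sqrt N\big).
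$$

For $N=2$, nested loops give eight turning points and non-nested loops give four.

### 5.2. The single integrator at rest

Take $n=2$, $\alpha=q=1$, $x^0=0$, $m=(\frac12,0)^\top$ and $R=\frac14$. The system starts at its target. The unique global solution is $\mathbf u=0$, and no constraint is active there. Assumptions (A1′)–(A4′) and (A2) of [1] hold for every $N$. Nevertheless, for uniformly random starting parameters, the homotopy reaches level $1$ with probability at most $e^{-N/C}$ for large $N$.

## 6. Conclusion

We determined the long-horizon behaviour of the probability-one homotopy for a first-order system with one obstacle, on the line and in the plane. Without memory the method converges, but on the line its zero curve has length $\exp(\Theta(\sqrt N))$. With memory, convergence is exponentially unlikely.

The two effects have different causes: the shared homotopy parameter, and the birth of an obstacle at a point. It remains open how long the curve is for coupled systems whose constraints exclude traps. Higher state dimensions and purely terminal state costs are also not covered here.
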